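# Commitment over Reverse Elastic Channels with a Silent Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known capacity-achieving commitment protocol for the binary reverse elastic channel REC$[\gamma,\delta]$ binds the committer through two rounds of hash challenges. We ask what is lost when the receiver cannot speak. No rate is lost: a single codeword of a linear code achieves the full commitment capacity with exponentially small errors. The same holds for every non-trivial unfair noisy channel. Silence does have a cost at finite blocklength. At any fixed error of at most $1/4$, every non-interactive protocol of length $n$ falls short of capacity by $\Omega(n^{2/3})$ bits, whereas an interactive protocol loses only $O(\sqrt{n\log n})$ bits. Silence also depends on the independence of the noise. If a dishonest committer may make the REC output any Santha–Vazirani source with parameter $\gamma$, the interactive capacity is unchanged, but the non-interactive capacity is always strictly smaller. It is then positive if and only if $\gamma>\delta^3/(\delta^3+(1-\delta)^3)$.

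## I. Introduction

A bidder at a remote site wants to place a sealed bid over a noisy radio link. She has a transmitter but no way of hearing the auctioneer. Her bid must stay hidden until she opens it, and she must be unable to change it. Does her inability to listen reduce the length of the bid that she can seal?

This task is *commitment* between a committer, Alice, and a receiver, Bob. When the channel law is fixed and known, Bob's silence costs no rate [5], [6]. The situation is less clear when a dishonest Alice can secretly improve the channel.

**Unreliable channels:** Throughout, $0<\gamma<\delta<1/2$ and
$$\kappa:=\frac{\delta-\gamma}{1-2\gamma}.$$
Thus a binary symmetric channel BSC($\delta$) is a BSC($\kappa$) followed by a BSC($\gamma$).

**Definition 1 (REC, EC and UNC [1]–[4]).** The *reverse elastic channel* REC$[\gamma,\delta]$ is a BSC($\delta$) on which a dishonest Alice may privately choose the crossover probability $s_i\in[\gamma,\delta]$ of each use. On the *elastic channel* (EC), this power belongs to a dishonest Bob instead. On the *unfair noisy channel* (UNC), either dishonest party has it, and honest parties face an unknown crossover probability in $[\gamma,\delta]$. The UNC is *non-trivial* if $\kappa<\gamma$.

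Budkuley, Joshi, Mamindlapally and Yadav [1] showed that the commitment capacity of the REC is $H(\delta)-H(\kappa)$. Crépeau, Dowsley and Nascimento [3] obtained $H(\gamma)-H(\kappa)$ for the non-trivial UNC, with a converse for protocols whose public messages are independent of the channel output given its input.

**The role of the receiver:** Both achievability results follow Damgård, Kilian and Salvail [2]. A cheating Alice can send a word $\mathbf u$ at noise level $\gamma$ and later claim any word at distance about $\kappa n$ from $\mathbf u$. Bob removes this freedom with two successive random hash challenges. In [1], the second round is motivated by the birthday attack on a single challenge. Related trade-offs between rounds and noise appear in protocols for the bounded storage model [8].

The natural substitute for the challenges is a code of large minimum distance, combined with a test on the Hamming distance between the opened and received words. Wu, Hayashi and Tomamichel [7] use this design in a more general noise model. Words that open to different strings must then be about $2\kappa n$ apart, since otherwise Alice sends a word between them. With Gilbert–Varshamov codes, this gives an REC rate of at most $H(\delta)-H(2\kappa)$. For $\kappa>1/4$, the Plotkin bound leaves no positive rate.

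We show that this obstacle belongs to the distance test, and we identify what interaction does provide. For the latter purpose we also consider a stronger Alice. On the REC, she can produce exactly the mixtures of product distributions whose bits have probabilities in $[\gamma,1-\gamma]$. The following model drops the independence.

**Definition 2 (REC with memory).** For an honest Alice, the channel is a BSC($\delta$). A dishonest Alice may install any rule for generating the outputs that satisfies
$$\gamma\le \mathbb P(Y_i=1\mid Y_1,\dots,Y_{i-1})\le 1-\gamma,$$
that is, any Santha–Vazirani source [9]. She does not observe the outputs.

**Contributions:**

- The capacities of the REC and of the non-trivial UNC are achievable with no message from Bob, and with no noiseless communication in the commit phase (Theorem 1).
- On these channels, at any fixed error of at most $1/4$, every non-interactive protocol loses $\Omega(n^{2/3})$ bits relative to capacity. With interaction, the loss is $O(\sqrt{n\log n})$ (Theorem 2).
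- On the REC with memory, interaction strictly increases the capacity for all parameters. We determine exactly when non-interactive commitment is possible there (Theorem 3).

**Organization of paper:** Sections II and III contain the preliminaries and the model, and Section IV states the results. Section V proves the converses, and Section VI gives the protocols. Section VII concludes. Supporting proofs are in the appendices.

## II. Notation and Preliminaries

Logarithms are to base 2. Vectors are in boldface, $Y^{i-1}:=(Y_1,\dots,Y_{i-1})$, and $\mathbf X_S$ is the restriction of $\mathbf X$ to $S\subseteq[n]$. We write $d_H$ for Hamming distance, $\|P-Q\|$ for variational distance and $D$ for relative entropy. For $p,q\in(0,1)$, $H(p)$ is the binary entropy, $d(p\|q)$ is the binary relative entropy, and
$$p*q:=p(1-q)+q(1-p),\qquad \lambda_p:=\log\frac{1-p}{p},\qquad \nu(p):=\frac{p^3}{p^3+(1-p)^3}.$$
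The transition law of a memoryless BSC($p$) is $W_p$. A *$\tau$-random set* contains each element of $[n]$ independently with probability $\tau$, and is independent of all other variables. Implied constants depend only on the channel and, where one is fixed, on the rate.

A random function $G$ with values in $\{0,1\}^\ell$ is *universal* if $\mathbb P(G(\mathbf x)=G(\mathbf x'))\le2^{-\ell}$ for all $\mathbf x\ne\mathbf x'$. We need two standard tools, proved in Appendices A and B in the forms that we use.

**Lemma 1 (Privacy amplification, cf. [10]).** Let $\mathbf X$ be uniform on a subset of $\{0,1\}^n$ of size at least $2^{n-m}$, and let $\mathbf Y$ be its output over a BSC($\beta$), $0<\beta<1/2$. Let $L$ be an $m'$-bit function of $(\mathbf X,\mathbf Y)$, and let $G$ be an independent universal function. If $\sqrt n\le t\le n$ and $\ell\le nH(\beta)-m-m'-(\lambda_\beta+4)t$, then
$$\ell-H(G(\mathbf X)\mid \mathbf Y,L,G)\le 7n\,2^{-t^2/n}.$$

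**Lemma 2 (Comparison with erasures, cf. [11]).** Let a binary vector $\mathbf X$ pass through independent binary channels $X_i\to Y_i$. Suppose that for each $i$, the two numbers $\mathbb P(Y_i=1\mid X_i=x)$ lie in $[\gamma,1-\gamma]$ and differ by at most $b$. Let $\eta:=b^2/\gamma\le1$, and let $S'$ be an $\eta$-random set. Then:

1. $I(A;Y_i)\le\eta I(A;X_i)$ whenever $A\leftrightarrow X_i\leftrightarrow Y_i$;
2. $I(A;\mathbf Y)\le I(A;\mathbf X_{S'}\mid S')$ whenever $A\leftrightarrow\mathbf X\leftrightarrow\mathbf Y$.

## III. System Model and Problem Description

We use the model of [1]. Alice holds a uniform string $C\in\{0,1\}^\ell$. The parties have private randomness, a noiseless two-way link, and no shared randomness.

In the *commit phase*, Alice sends $\mathbf X\in\{0,1\}^n$ over the noisy channel and Bob receives $\mathbf Y$. The noiseless transcript is $M$. Bob's view $V_B$ consists of $\mathbf Y$, $M$ and his randomness. In the *reveal phase*, Alice announces a pair $(c,\mathbf x)$, and Bob applies a test $T(c,\mathbf x,V_B)$.

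**Definition 3 ($\epsilon$-secure).** A protocol is *$\epsilon$-secure* if it has the following three properties.

- *Sound:* for every $c$, an honest opening is rejected with probability at most $\epsilon$.
- *Concealing:* for an honest Alice and any strategy of Bob, $I(C;V_B)\le\epsilon$.
- *Binding:* for an honest Bob and any strategy by which Alice produces two openings $(c,\mathbf x)$ and $(c',\mathbf x')$, the probability that $c\ne c'$ and both pass is at most $\epsilon$.

**Definition 4 (Non-interactive).** A protocol is *non-interactive* if Bob sends no message. Alice may still send a noiseless message $M$ of any finite length.

Let $\ell^*(n,\epsilon)$ be the largest $\ell$ attained by an $\epsilon$-secure protocol, and let $\ell_0^*(n,\epsilon)$ be the largest attained by a non-interactive one. The *commitment capacity* is $\lim_{\epsilon\to0}\liminf_n\ell^*(n,\epsilon)/n$. The *non-interactive capacity* is defined in the same way from $\ell_0^*$.

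Let $\beta$ be the lowest noise level available to Bob: $\beta=\delta$ for the REC, with or without memory, and $\beta=\gamma$ for the UNC. Bob can simulate any of his channel settings from the output of a BSC($\beta$). Put
$$\mathbb C:=H(\beta)-H(\kappa).$$

## IV. Our Main Results

**Theorem 1 (Non-interactive capacity).** For every REC and every non-trivial UNC, the non-interactive capacity equals $\mathbb C$. Every rate $R<\mathbb C$ is achieved with $\epsilon=2^{-\Omega(n)}$ by a protocol whose entire commit phase is one codeword of a linear code, sent over the noisy channel. Moreover,
$$\ell_0^*(n,2^{-\sqrt n})\ge n\mathbb C-O\!\left(n\sqrt{\frac{\log\log n}{\log n}}\right).\tag{1}$$

The new ingredient is Bob's test. Whatever Alice does, the last BSC($\gamma$) stage is outside her control. Bob never sees the input to that stage, but he can estimate its statistics on short blocks without bias. He uses this to estimate the number of blocks on which a decoder *with access to that input* would fail.

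The convergence in (1) is slow. Some slowdown is unavoidable, whatever the encoder and the test.

**Theorem 2 (The cost of silence).** For every REC and every non-trivial UNC, there are $K_1,K_2>0$ such that, for all sufficiently large $n$ and all $\epsilon\in[2^{-n},1/4]$,
$$\ell_0^*(n,\epsilon)\le n\mathbb C-K_1\,n^{2/3}\big(\log(1/\epsilon)\big)^{1/3},\tag{2}$$
$$\ell^*(n,\epsilon)\ge n\mathbb C-K_2\sqrt{n\log(n/\epsilon)}.\tag{3}$$

In particular, at rate $\mathbb C-g$ with $g$ small, interactive protocols attain an error exponent $\Omega(g^2)$, while non-interactive protocols attain at most $O(g^3)$.

**Remark 1 (A second asymmetry).** It was observed in [1] that an elastic committer costs more capacity than an elastic receiver. The penalty (2) is likewise specific to the committer.

To see this, consider the EC, whose capacity is $H(\gamma)$ [3]. Fix $\epsilon$ and put $t=\sqrt{n\log(7n/\epsilon)}$. Take a linear code with minimum distance above $4t/(1-2\delta)$ and codimension $O(t\log n)$. Encode as in Section VI-A, and test whether $d_H(\mathbf x,\mathbf y)\le\delta n+t$. For any input, one of any two codewords has expected distance above $\delta n+2t$ from $\mathbf Y$. Hoeffding's inequality and Lemma 1 then give $\ell_0^*\ge nH(\gamma)-O(\sqrt n\log^{3/2}n)$.

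**Theorem 3 (Noise with memory).** For the REC with memory, the following hold.

1. The commitment capacity is $H(\delta)-H(\kappa)$.
2. The non-interactive capacity is strictly smaller. It is at most $H(\delta)-H(\theta)$ for every $\theta\in(\kappa,\delta]$ with $\theta\le\kappa*\nu(\theta)$.
3. The non-interactive capacity is positive if and only if
$$\gamma>\nu(\delta)=\frac{\delta^3}{\delta^3+(1-\delta)^3}.$$
If $\gamma\le\nu(\delta)$, no $\frac1{10}$-secure non-interactive protocol commits to even one bit, at any blocklength.

For example, when $\delta=1/4$ the threshold is $\gamma=1/28$.

## V. Converse

Fix a non-interactive $\epsilon$-secure protocol with $\epsilon\le1/4$.

### A. Sampling two openings

Both of our attacks begin with a private simulation. For $\theta\in(\kappa,\beta]$ and $\tau\in[0,1]$, Alice draws an honest triple $(C,\mathbf X,M)$, passes $\mathbf X$ through a private BSC($\theta$) to obtain $\mathbf U$, and draws a $\tau$-random set $S$. Let
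$$Z:=(M,\mathbf U,S,\mathbf X_S).$$
She then draws $(C',\mathbf X')$ as a conditionally independent copy of $(C,\mathbf X)$ given $Z$.

**Lemma 3.** If $\mathbb P(C=C')\ge1/10$, then
$$\ell\le n\big(H(\beta)-H(\theta)+\tau\big)+O(\sqrt n),$$
uniformly in $\theta$, $\tau$ and the protocol.

The proof, in Appendix C, is a change of measure in the style of Tyagi and Watanabe [12].

If $\theta$ were equal to $\kappa$, Alice could send $\mathbf U$ over the BSC($\gamma$), and both openings would look honest. This recovers the known bound $\mathbb C$. To improve on it, she must take $\theta>\kappa$ and then remove the excess noise with respect to both openings at once.

### B. Proof of (2)

**Alice's strategy:** Let $\theta=\kappa+a$, and set
$$r:=\frac{a}{a+\kappa\theta},\qquad b:=\frac a{\kappa^3},\qquad \eta:=\frac{b^2}{\gamma}.$$
We take $a>0$ small enough that $\theta\le\beta$ and $\eta\le1$. The value of $\tau$ is chosen below. Define
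$$E_i:=X_i\oplus U_i,\qquad E_i':=X_i'\oplus U_i,\qquad p_i:=\mathbb P(E_i=1\mid Z).$$
Alice flips each $U_i$ independently with the probability $q_i(E_i,E_i')$ given in the following table.

| | $q_i(0,0)$ | $q_i(0,1)=q_i(1,0)$ | $q_i(1,1)$ |
|---|---|---|---|
| $p_i\le\kappa$ | $\dfrac{(\kappa-p_i)r}{1-p_i}$ | $r$ | $r$ |
| $p_i>\kappa$ | $\kappa r$ | $\kappa r$ | $\dfrac{(1-(1-p_i)\kappa)r}{p_i}$ |

She sends the resulting word at noise level $\gamma$, sends $M$ over the noiseless link, and keeps both openings.

All entries lie in $[0,r/\kappa]\subseteq[0,b]$. The attack is symmetric in the two openings. In both rows of the table,
$$(1-p_i)q_i(e,0)+p_iq_i(e,1)=r_e,\qquad\text{where } r_0:=\kappa r,\quad r_1:=r.\tag{4}$$

**Comparison with an honest execution:** Let $P$ be the law of $(C,\mathbf X,Z,\mathbf Y)$ under the attack. Let $\bar P$ be the law obtained when $U_i$ is instead flipped independently with probability $r_{E_i}$. Under $\bar P$, given $(C,\mathbf X,M)$, the transmitted bits differ from $\mathbf X$ independently with probability
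$$\theta(1-r)+(1-\theta)\kappa r=\theta-r(a+\kappa\theta)=\kappa.$$
Hence $(C,\mathbf X,M,\mathbf Y)$ has exactly the honest BSC($\delta$) law under $\bar P$.

We next choose $\tau$ so that $P$ is close to $\bar P$, using the pinning argument of [13], [14]. Let $Z_j$ denote $Z$ for $\tau_j:=1-(1-\eta)^j$, and put
$$\Phi_j:=\sum_{i=1}^nH(X_i\mid Z_j)\in[0,n],\qquad J:=\left\lceil\frac{\lambda_\beta a}{2\eta}\right\rceil.$$
By telescoping, some $0\le j<J$ satisfies $\Phi_j-\Phi_{j+1}\le n/J$. Alice uses $\tau=\tau_j$, so that $\tau\le j\eta\le\lambda_\beta a/2$.

Given $(C,\mathbf X,Z)$, the word $\mathbf X'$ has law $P_{\mathbf X|Z}$. The outputs are obtained from it through independent channels $X_i'\to Y_i$, in which $Y_i\ne U_i$ with probability $\gamma*q_i(E_i,E_i')$. These channels satisfy the hypothesis of Lemma 2. Therefore
$$\begin{aligned}
D(P\|\bar P)&\overset{(a)}{=}\sum_iI(Y_i;Y^{i-1}\mid C,\mathbf X,Z)\\
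&\overset{(b)}{\le}\eta\sum_iI(X_i';Y^{i-1}\mid C,\mathbf X,Z)\\
&\overset{(c)}{\le}\eta\sum_iI(X_i';\mathbf X'_{S'}\mid S',Z)\\
&\overset{(d)}{=}\eta(\Phi_j-\Phi_{j+1})\ \le\ \frac{2\eta^2n}{\lambda_\beta a}=Ka^3n,
\end{aligned}\tag{5}$$
with $K:=2/(\lambda_\beta\gamma^2\kappa^{12})$. Here:

- (a) holds because, by (4), the conditional law of $\mathbf Y$ under $\bar P$ is the product of its conditional marginals under $P$;
- (b) is part 1 of Lemma 2 with $A=Y^{i-1}$;
- (c) is part 2 of Lemma 2 with $A=X_i'$, after enlarging $Y^{i-1}$ to $\mathbf Y$;
- (d) holds because $(\mathbf X',Z)$ has the law of $(\mathbf X,Z_j)$, and $S\cup S'$ is a $\tau_{j+1}$-random set.

**Bounding the length:** The ratio $d(0.3\|\epsilon)/\log(1/\epsilon)$ is continuous and positive on $(0,1/4]$, and it tends to $0.3$ as $\epsilon\to0$. It is therefore at least some $K_0>0$. Take
$$a=\alpha\left(\frac{\log(1/\epsilon)}n\right)^{1/3},$$
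where $\alpha>0$ is a small constant with $K\alpha^3<K_0$. Since $\epsilon\ge2^{-n}$, we have $a\le\alpha$, so the earlier conditions on $a$ can be met.

By (5), $D(P\|\bar P)<d(0.3\|\epsilon)$. Under $\bar P$, the opening $(C,\mathbf X)$ is rejected with probability at most $\epsilon$. By data processing, it is rejected under the attack with probability less than $0.3$. By symmetry, the same is true of $(C',\mathbf X')$. Bindingness now gives
$$\mathbb P(C\ne C')\le0.6+\epsilon\le0.85.$$
Thus Lemma 3 applies. Since $H(\theta)-H(\kappa)\ge\lambda_\beta a$, we obtain
$$\ell\le n\mathbb C-\tfrac12\lambda_\beta an+O(\sqrt n).$$
As $an\ge\alpha n^{2/3}$, this proves (2) for large $n$. It also proves the converse part of Theorem 1. ∎

### C. The converse parts of Theorem 3

An Alice with memory can use every REC strategy. The upper bound in part 1 therefore follows from [1, Theorem 1], which states that the commitment capacity of the REC is $H(\delta)-H(\kappa)$.

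For part 2, run the simulation of Section V-A with $\tau=0$. Obtain $\mathbf Y$ from $\mathbf U$ through a BSC($\phi$), where $\theta*\phi=\delta$. Each opening, jointly with $(M,\mathbf Y)$, then has exactly the honest law. We show that Alice can realize this experiment.

Given $(M,C,\mathbf X,C',\mathbf X')=(m,c,\mathbf x,c',\mathbf x')$, the probability that $\mathbf U=\mathbf u$ is proportional to
$$\frac{W_\theta(\mathbf u|\mathbf x)\,W_\theta(\mathbf u|\mathbf x')}{\sum_{\tilde{\mathbf x}}P(\tilde{\mathbf x}|m)\,W_\theta(\mathbf u|\tilde{\mathbf x})}.$$
Flipping one bit of $\mathbf u$ changes each of the three factors by a ratio of at most $(1-\theta)/\theta$. Hence each $U_i$, given all the other bits, equals 1 with probability in $[\nu(\theta),1-\nu(\theta)]$.

Since $Y^{i-1}$ is a noisy function of $U^{i-1}$, it follows, under the same conditioning, that
$$\big|1-2\mathbb P(Y_i=1\mid Y^{i-1})\big|\le(1-2\nu(\theta))(1-2\phi)=(1-2\gamma)\frac{1-2(\kappa*\nu(\theta))}{1-2\theta}.$$
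If $\theta\le\kappa*\nu(\theta)$, this is at most $1-2\gamma$. Alice may then sample $(M,C,\mathbf X,C',\mathbf X')$ and install the conditional law of $\mathbf Y$ as her rule. Soundness and bindingness give
$$\mathbb P(C=C')\ge1-3\epsilon.\tag{6}$$
Lemma 3 now yields the bound $H(\delta)-H(\theta)$. An admissible $\theta>\kappa$ always exists, by continuity, because $\kappa*\nu(\kappa)>\kappa$.

For part 3, suppose that $\gamma\le\nu(\delta)$. Then $\theta=\delta$ is admissible, and $C'$ is a guess of $C$ made from $(M,\mathbf Y)$ alone. Concealment and Pinsker's inequality give
$$\mathbb P(C=C')\le2^{-\ell}+\sqrt{(\epsilon\ln2)/2}.$$
For $\ell\ge1$ and $\epsilon=1/10$, this is less than $0.69$, which contradicts (6). ∎

## VI. Achievability

### A. Proof of Theorem 1

The code is a concatenated code [15]. Bob's estimator inverts the channel noise, as in randomized response [16].

Let $k$ be large, with $k\le\sqrt n$. Discarding fewer than $k$ channel uses, we assume that $n=Nk$. We split each word into blocks $\mathbf x^{(1)},\dots,\mathbf x^{(N)}$ of length $k$.

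**Lemma 4.** There exist a set $\mathcal B\subseteq\{0,1\}^k$ of *bad* noise patterns and a linear code $\mathcal C\subseteq\{0,1\}^n$ of codimension $m\le n\big(H(\kappa)+O(\sqrt{\log k/k})\big)$ with the following properties.

1. A pattern with independent bits, each equal to 1 with probability at most $\kappa$, is bad with probability at most $1/k$.
2. For every $\mathbf u\in\{0,1\}^n$, at most one $\mathbf x\in\mathcal C$ is such that $\mathbf u\oplus\mathbf x$ has at most $3N/k$ bad blocks.

The proof is in Appendix D. Now define
$$f(0):=\frac{1-\gamma}{1-2\gamma},\qquad f(1):=\frac{-\gamma}{1-2\gamma},\qquad \psi(\mathbf z):=\sum_{\mathbf e\in\mathcal B}\prod_{i=1}^kf(z_i\oplus e_i).$$
For $F\sim\text{Bernoulli}(\gamma)$, we have $\mathbb E f(F)=1$ and $\mathbb E f(1\oplus F)=0$. Also $|f(0)|+|f(1)|=(1-2\gamma)^{-1}$. Hence, for $\mathbf F\sim\text{Bernoulli}(\gamma)^k$ and every $\mathbf e\in\{0,1\}^k$,
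$$\mathbb E\,\psi(\mathbf e\oplus\mathbf F)=\mathbf 1\{\mathbf e\in\mathcal B\},\qquad |\psi|\le(1-2\gamma)^{-k}.\tag{7}$$

Put $\ell:=\lfloor nH(\beta)-m-(\lambda_\beta+4)n/k\rfloor$. The protocol uses a fixed linear surjection $g:\mathcal C\to\{0,1\}^\ell$, chosen below.

*Commit phase:*

(C1) To commit to $c$, Alice draws $\mathbf X$ uniformly from $g^{-1}(c)$ and sends it over the noisy channel.

*Reveal phase:*

(R1) Alice announces $(c,\mathbf x)$.

(R2) Bob accepts if and only if $\mathbf x\in\mathcal C$, $g(\mathbf x)=c$, and
$$\Psi(\mathbf x,\mathbf y):=\sum_{j=1}^N\psi(\mathbf x^{(j)}\oplus\mathbf y^{(j)})\le\frac{2N}k.$$

When the noise is independent across blocks, Hoeffding's inequality and (7) bound the probability that $\Psi$ deviates from its mean by $N/k$ in a given direction by
$$\epsilon_k:=\exp\!\left(-\frac{n(1-2\gamma)^{2k}}{2k^3}\right).$$

*Soundness.* Noise with crossover probability in $[\gamma,\delta]$ is the sum of Bernoulli($\gamma$) noise and independent noise with parameter at most $\kappa$. By (7) and part 1 of Lemma 4, $\mathbb E\Psi\le N/k$ for the transmitted codeword. It is therefore rejected with probability at most $\epsilon_k$.

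*Concealment.* A uniformly random linear surjection $\mathcal C\to\{0,1\}^\ell$ is universal. For each such surjection, uniform $C$ makes $\mathbf X$ uniform on $\mathcal C$. Lemma 1, with $m'=0$ and $t=n/k$, shows that some fixed $g$ has $I(C;V_B)\le7n\,2^{-n/k^2}$.

*Bindingness.* Write each of Alice's channels BSC($s_i$) as some BSC followed by a BSC($\gamma$). Condition on her randomness and on the input $\mathbf u$ to this last stage. Her two openings are now fixed, and the last-stage noise is still i.i.d.

Openings to different strings must use distinct codewords. By part 2 of Lemma 4, one of these, say $\mathbf x$, is such that $\mathbf u\oplus\mathbf x$ has more than $3N/k$ bad blocks. By (7), $\mathbb E\Psi(\mathbf x,\mathbf Y)>3N/k$. That opening passes with probability at most $\epsilon_k$.

The rate is at least $\mathbb C-O(\sqrt{\log k/k})$. A sufficiently large constant $k$ gives any $R<\mathbb C$ with exponentially small errors. The largest $k$ with $(1-2\gamma)^{2k}\ge n^{-1/4}$ is of order $\log n$, and it makes all errors at most $2^{-\sqrt n}$ for large $n$. This gives (1). ∎

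### B. Proof of (3) and of Theorem 3, part 1

We use the two-challenge protocol of [1]–[3]. The additional fact needed is that memory does not enlarge Alice's list of plausible openings.

Let $t:=\sqrt{n\log(7n/\epsilon)}$. We may assume that $t/n$ is below a small constant, since otherwise (3) is vacuous for large $K_2$.

**Lemma 5.** Let $\mathbf Y$ follow any rule allowed by Definition 2, and let
$$\mathcal A:=\{\mathbf x:\mathbb P(d_H(\mathbf x,\mathbf Y)\le\delta n+t)>\epsilon/2\}.$$
Then $|\mathcal A|\le2^{m_1}$ for an integer $m_1=nH(\kappa)+O(t)\le n$ that does not depend on the rule.

The proof is in Appendix E. Put $m_2:=\lceil\log(4n^2/\epsilon)\rceil=O(t)$.

(C1) Alice sends a uniform $\mathbf X\in\{0,1\}^n$ over the noisy channel.

(C2) Bob sends a uniformly random function $G_1:\{0,1\}^n\to\{0,1\}^{m_1}$. Alice returns $G_1(\mathbf X)$.

(C3) Bob sends a uniformly random function $G_2:\{0,1\}^n\to\{0,1\}^{m_2}$. Alice returns $G_2(\mathbf X)$.

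(C4) Alice draws a universal $G$, and sends $G$ and $c\oplus G(\mathbf X)$.

(R1) Bob accepts $(c,\mathbf x)$ if it is consistent with these messages and $d_H(\mathbf x,\mathbf y)\le\delta n+t$.

*Soundness.* By Hoeffding's inequality, the rejection probability is at most $e^{-2t^2/n}\le\epsilon$.

*Concealment.* Fix Bob's randomness. Alice's two answers form an $(m_1+m_2)$-bit function of $\mathbf X$ and the BSC($\beta$) output. The information leaked by the one-time pad is at most the entropy deficiency of its key. By Lemma 1, this is at most $\epsilon$ for some $\ell=n\mathbb C-O(t)$.

*Bindingness.* Condition on Alice's randomness, which fixes her rule and hence $\mathcal A$. The probability that $G_1$ takes some value on $n$ or more words of $\mathcal A$ is at most
$$2^{m_1}\frac{|\mathcal A|^n}{n!}2^{-m_1n}\le\frac{2^n}{n!}\le\frac\epsilon4$$
for large $n$. Otherwise, Alice's first answer leaves fewer than $n$ words of $\mathcal A$. The function $G_2$ separates these, except with probability $n^22^{-m_2}\le\epsilon/4$.

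In the remaining case, one of any two consistent openings to different strings uses a word outside $\mathcal A$. Since $\mathbf Y$ is independent of the challenges, that opening passes with probability at most $\epsilon/2$.

The argument covers the REC and the UNC as well, because Alice's strategies there are allowed by Definition 2. ∎

### C. Achievability in Theorem 3, part 3

Here Bob rejects an opening whenever a rival codeword could have been prepared together with it. This is modelled on the decoder of Csiszár and Narayan [18] for arbitrarily varying channels.

Let $\Lambda:=(1-\delta)/\delta$. The condition $\gamma>\nu(\delta)$ says that $\Lambda^3>(1-\gamma)/\gamma$. Let $P_{XY}$ be the law of a Bernoulli($p$) input and its BSC($\delta$) output, and put $I:=I(X;Y)$. As $p\to0$, the ratio $P_Y(0)/P_Y(1)$ tends to $\Lambda$. We can therefore fix $p\in(0,1)$ with
$$\Lambda^2\frac{P_Y(0)}{P_Y(1)}>\frac{1-\gamma}\gamma.\tag{8}$$

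Let $\mathcal Q_\zeta$ be the set of laws $Q$ of binary triples $(X,X',Y)$ that satisfy
$$\|Q_{XY}-P_{XY}\|\le\zeta,\qquad\|Q_{X'Y}-P_{XY}\|\le\zeta,\qquad Q(1,1,1)\le(1-\gamma)Q_{XX'}(1,1)+\zeta.$$
For $Q\in\mathcal Q_0$, we have
$$D(Q\|Q_{XY}\times P_X)=I+I_Q(X;X'\mid Y),$$
where the factor $P_X$ is the reference law of $X'$.

The last term is positive. Otherwise $Q(1,1,y)=p^2W_\delta(y|1)^2/P_Y(y)$, and (8) contradicts the third constraint. By compactness and continuity, there are $\zeta,\omega>0$ such that
$$D(Q\|Q_{XY}\times P_X)\ge I+3\omega\qquad\text{for all }Q\in\mathcal Q_\zeta.\tag{9}$$

For each of $2^{\lfloor n\omega\rfloor}$ strings $c$, draw a bin of $\lceil2^{n(I+\omega)}\rceil$ codewords with i.i.d. Bernoulli($p$) entries.

(C1) Alice sends a uniformly chosen word from bin $c$.

(R1) Bob accepts $(c,\mathbf x)$ if $\mathbf x$ is in bin $c$, the joint type of $(\mathbf x,\mathbf y)$ is within $\zeta$ of $P_{XY}$, and no word $\mathbf x'$ in another bin gives $(\mathbf x,\mathbf x',\mathbf y)$ a joint type in $\mathcal Q_\zeta$.

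*Soundness and concealment.* An honest pair fails the type condition with exponentially small probability. An independent codeword completes a given pair $(\mathbf x,\mathbf y)$ to joint type $Q$ with probability at most $2^{-nD(Q\|Q_{XY}\times P_X)}$. By (9) and a union bound, a rival exists with probability at most $2(n+1)^82^{-n\omega}$, on average over the code.

The soft covering theorem [19] states that, for a random bin of rate above $I$, the expected variational distance between its output law and $P_Y^n$ is $2^{-\Omega(n)}$. Hence some code has an exponentially small average, over the bins, of the rejection probability plus this distance. Fix such a code and keep the better half of its bins. Removing bins only removes rivals. Both quantities are now exponentially small for every remaining string, and (10) in Appendix A gives $I(C;\mathbf Y)=2^{-\Omega(n)}$.

*Bindingness.* Fix Alice's rule and two codewords $\mathbf x,\mathbf x'$ from different bins. Given the past, each output equals 1 with probability at most $1-\gamma$. By the Azuma–Hoeffding inequality, the joint type of $(\mathbf x,\mathbf x',\mathbf Y)$ satisfies the third constraint of $\mathcal Q_\zeta$, except with probability $e^{-2\zeta^2n}$. If both openings also meet the type condition, that joint type lies in $\mathcal Q_\zeta$, and Bob rejects.

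Thus the rate $\omega>0$ is achievable. ∎

## VII. Concluding Remarks and Discussion

On the REC and the non-trivial UNC, Bob's challenges are not needed to reach capacity. They do speed up the approach to capacity, and on the REC they protect the rate against a committer who can introduce memory into the noise.

Two quantitative questions remain open. First, at fixed error we place the loss $n\mathbb C-\ell_0^*$ between $\Omega(n^{2/3})$ and $O(n\sqrt{\log\log n/\log n})$, and we do not determine its order. In particular, we do not know whether a silent receiver allows a blocklength polynomial in the inverse gap to capacity. Second, for the REC with memory we determine when the non-interactive capacity is positive, but not its value in that range.

## Appendix

### A. Proof of Lemma 1

Condition the noise on having weight at least $\beta n-t$, and let $(\mathbf Y',L')$ be the resulting observations. By Hoeffding's inequality, this changes the law by at most $e^{-2t^2/n}\le1/2$ in variational distance. Each noise pattern now has probability at most $2^{1-nH(\beta)+\lambda_\beta t}$. Hence
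$$\pi:=\sum_{\mathbf y,l}\max_{\mathbf x}\mathbb P(\mathbf X=\mathbf x,\mathbf Y'=\mathbf y,L'=l)\le2^{m+m'+1-nH(\beta)+\lambda_\beta t}.$$

The generalized leftover hash lemma [10] states that $G(\mathbf X)$ is within $\frac12\sqrt{2^\ell\pi}$ of being uniform and independent of $(\mathbf Y',L',G)$. This is at most $2^{-2t}$. For the original noise, the corresponding distance is
$$\Delta\le2^{-2t}+2e^{-2t^2/n}\le3\cdot2^{-2t^2/n}.$$

Finally, suppose that an $\ell$-bit variable $A$ is at distance $\Delta$ from being uniform and independent of $B$. A maximal coupling given $B$, together with Fano's inequality, gives
$$\ell-H(A\mid B)\le\Delta\ell+H(\Delta)\le\Delta\ell+2\sqrt\Delta.\tag{10}$$
Since $\ell\le n$, the lemma follows. ∎

### B. Proof of Lemma 2

Work in nats. Bounding relative entropy by the $\chi^2$-divergence and then applying Pinsker's inequality gives
$$I(A;Y_i)\le\frac{b^2\,\mathbb E\big[(\mathbb P(X_i=1\mid A)-\mathbb P(X_i=1))^2\big]}{\gamma(1-\gamma)}\le\frac{b^2\,I(A;X_i)}{2\gamma(1-\gamma)}\le\eta I(A;X_i).$$

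For part 2, let $\hat Y_i$ equal $X_i$ if $i\in S'$ and an erasure symbol otherwise. Replace $Y_i$ by $\hat Y_i$ one coordinate at a time. If $B$ denotes the other current outputs, part 1 applied conditionally on $B$ gives
$$I(A;Y_i\mid B)\le\eta I(A;X_i\mid B)=I(A;\hat Y_i\mid B).$$
So no replacement decreases the information about $A$. ∎

### C. Proof of Lemma 3

Obtain $\mathbf V$ from $\mathbf U$ through a BSC($\phi$), where $\theta*\phi=\beta$. Then $(M,\mathbf V)$ is distributed as a view available to Bob, so $I(C;M,\mathbf V)\le1$.

Let $P$ be the law of $(C,\mathbf X,\mathbf V,Z,C')$. Define a second law $Q$ with the same marginal on $(C,\mathbf X,M,\mathbf V,S)$, as follows. Under $Q$, the word $\mathbf U$ is obtained from $\mathbf V$ through a BSC($\phi$), and the entry $\mathbf X_S$ of $Z$ is replaced by fresh uniform bits. The string $C'$ is drawn from $Z$ by the same rule as under $P$, extended arbitrarily to values of $P$-probability zero.

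Since $W_\phi$ is symmetric, on the support of $P$ we have
$$\log\frac PQ=\log\frac{W_\theta(\mathbf U|\mathbf X)}{W_\beta(\mathbf V|\mathbf X)}+|S|.$$
Under $P$, this is a sum of $n$ i.i.d. terms with mean $\mu:=H(\beta)-H(\theta)+\tau$. Each term has absolute value at most $1+\log(1/\kappa)$. By Chebyshev's inequality, the sum exceeds $n\mu+K'\sqrt n$ with probability at most $1/40$, for a constant $K'$.

Next, let $\iota:=\log\big(2^\ell P(C\mid M,\mathbf V)\big)$. Its mean is $I(C;M,\mathbf V)\le1$. Its negative part has mean at most $\max_{0<z\le1}z\log(1/z)<1$. Markov's inequality gives $P(\iota>80)\le1/40$.

Under $Q$, the strings $C$ and $C'$ are conditionally independent given $(M,\mathbf V)$. Hence $Q(C=C',\,\iota\le80)\le2^{80-\ell}$. Combining these bounds,
$$\frac1{10}-\frac2{40}\le P\Big(C=C',\ \iota\le80,\ \log\tfrac PQ\le n\mu+K'\sqrt n\Big)\le2^{n\mu+K'\sqrt n+80-\ell}.$$
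Taking logarithms proves the lemma. ∎

### D. Proof of Lemma 4

Give $\mathbf e\in\{0,1\}^k$ the cost $w(\mathbf e):=\sum_ie_i(1+2^{-i})$. Distinct patterns have distinct costs, and a cheaper pattern never has larger Hamming weight. For a linear code $\mathcal C_0\subseteq\{0,1\}^k$, let $\mathcal B$ consist of the patterns that are not the cheapest in their coset.

The set $\mathcal B$ is increasing, which is a classical property of coset leaders (see [17]). Indeed, let $\mathbf e\in\mathcal B$, let $\mathbf e'$ be cheaper and in the same coset, and let $\mathbf z\ge\mathbf e$ coordinatewise. Then $\mathbf z\oplus\mathbf e\oplus\mathbf e'$ lies in the coset of $\mathbf z$, and it costs at most $w(\mathbf z)-w(\mathbf e)+w(\mathbf e')<w(\mathbf z)$. It therefore suffices to prove part 1 for Bernoulli($\kappa$) bits.

Let $\xi:=\sqrt{\ln k/k}$, and define $\mathcal C_0$ by $\lceil kH(\kappa+\xi)+2\log k\rceil$ random parity checks. A Bernoulli($\kappa$) pattern has weight above $k(\kappa+\xi)$ with probability at most $k^{-2}$. Otherwise, at most $2^{kH(\kappa+\xi)}$ patterns are cheaper, and the probability that one of them shares its coset is at most $k^{-2}$. Some $\mathcal C_0$ thus satisfies part 1.

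At most $2^N2^{6N}$ words of length $n$ have at most $6N/k$ nonzero blocks. Impose $7N+1$ further random parity checks on $\mathcal C_0^N$. With positive probability, no nonzero such word survives. Let $\mathcal C$ be a resulting code. It has the stated codimension.

Distinct $\mathbf x,\mathbf x'\in\mathcal C$ differ in more than $6N/k$ blocks. In each such block, $\mathbf u\oplus\mathbf x$ and $\mathbf u\oplus\mathbf x'$ are distinct members of one coset of $\mathcal C_0$, so at least one of them is bad. One of the two words therefore has more than $3N/k$ bad blocks. ∎

### E. Proof of Lemma 5

Assume that $\mathcal A$ is nonempty, and write bits as $\pm1$. Under $P$, let $\mathbf X$ be uniform on $\mathcal A$ and independent of $\mathbf Y$. Let $P^*$ be $P$ conditioned on passing the distance test, that is, on
$$\sum_iX_iY_i\ge(1-2\delta)n-2t.$$
Then $D(P^*\|P)\le\log(2/\epsilon)\le t^2/n$.

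Let $\Delta_i$ be the variational distance between the laws of $(X_i,Y_i)$ given $(X^{i-1},Y^{i-1})$ under $P^*$ and under $P$. The chain rule, Pinsker's inequality and the Cauchy–Schwarz inequality give $\sum_i\mathbb E^*\Delta_i\le t$.

Put $\mu_i:=\mathbb E[X_i\mid X^{i-1}]$ and $\mu_i^*:=\mathbb E^*[X_i\mid X^{i-1}]$. Under $P$, the variables $X_i$ and $Y_i$ are independent given the past, and the conditional mean of $Y_i$ has absolute value at most $1-2\gamma$. Hence
$$\mathbb E^*[X_iY_i]\le(1-2\gamma)\,\mathbb E^*|\mu_i|+2\,\mathbb E^*\Delta_i.$$
By Jensen's inequality, we also have $\mathbb E^*|\mu_i^*-\mu_i|\le2\,\mathbb E^*\Delta_i$. Summing over $i$ and using $1-2\delta=(1-2\gamma)(1-2\kappa)$, we get
$$\sum_i\mathbb E^*\frac{1-|\mu_i^*|}2\le\kappa n+\frac{3t}{1-2\gamma}.$$

Finally, use the tangent bound $H(z)\le H(\kappa)+\lambda_\kappa(z-\kappa)$:
$$\log|\mathcal A|=\sum_i\mathbb E^*H\!\left(\frac{1-|\mu_i^*|}2\right)+D(P^*_{\mathbf X}\|P_{\mathbf X})\le nH(\kappa)+\frac{3\lambda_\kappa t}{1-2\gamma}+\frac{t^2}n.$$
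Since $t\le n$, the right side is $nH(\kappa)+O(t)$. ∎

## References

[1] A. J. Budkuley, P. Joshi, M. Mamindlapally and A. K. Yadav, "On reverse elastic channels and the asymmetry of commitment capacity under channel elasticity," *IEEE J. Sel. Areas Commun.*, 2022. arXiv:2111.08477.

[2] I. Damgård, J. Kilian and L. Salvail, "On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions," *EUROCRYPT*, 1999.

[3] C. Crépeau, R. Dowsley and A. C. A. Nascimento, "On the commitment capacity of unfair noisy channels," *IEEE Trans. Inf. Theory*, 2020. arXiv:1905.10921.

[4] D. Khurana, H. K. Maji and A. Sahai, "Secure computation from elastic noisy channels," *EUROCRYPT*, 2016.

[5] A. Winter, A. C. A. Nascimento and H. Imai, "Commitment capacity of discrete memoryless channels," *Cryptography and Coding*, 2003. arXiv:cs/0304014.

[6] M. Hayashi, "Secure list decoding and its application to bit-string commitment," arXiv:2103.11548.

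[7] J. Wu, M. Hayashi and M. Tomamichel, "String commitment from unstructured noise," arXiv:2501.00281.

[8] R. Dowsley, F. Lacerda and A. C. A. Nascimento, "Commitment and oblivious transfer in the bounded storage model with errors," arXiv:1510.06623.

[9] M. Santha and U. V. Vazirani, "Generating quasi-random sequences from semi-random sources," *J. Comput. Syst. Sci.*, 1986.

[10] Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith, "Fuzzy extractors: How to generate strong keys from biometrics and other noisy data," *SIAM J. Comput.*, 2008.

[11] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," arXiv:1508.06025.

[12] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," *IEEE Trans. Inf. Theory*, 2015.

[13] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

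[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[15] G. D. Forney, Jr., *Concatenated Codes*. MIT Press, 1966.

[16] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, 1965.

[17] T. Helleseth, T. Kløve and V. I. Levenshtein, "Error-correction capability of binary linear codes," *IEEE Trans. Inf. Theory*, 2005.

[18] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, 1988.

[19] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, 2006.
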